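# *Two-scale* width analysis of empirical risk minimization over *arbitrary* classes of halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a halfspace from Gaussian examples when its normal vector is restricted to an arbitrary set $T$. For every $T$, every target, and every label noise under which the target is Bayes optimal, we determine up to universal constants the sample size needed to ensure that no inaccurate classifier fits the data as well as the target. Without noise, this is exactly the sample complexity of empirical risk minimization (ERM), and it is given by the Gaussian widths of the shells of $T$ around the target. With noise, it is the sample complexity of ERM over the worst subclass of $T$, and the Gaussian width is replaced by a *two-scale* width. No convexity is assumed and no logarithmic factor is lost. For constant noise rates we also determine the sample complexity of the best learner. For classes of local entropy $r^{-p}$, comparing the two reveals transitions at $p=1$ and $p=2$.

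**Index Terms: Halfspaces; Empirical risk minimization; Sample complexity; Gaussian comparison.**

## 1 Introduction

Prior knowledge about a linear classifier usually takes the form of a constraint on its weights, which may be sparse, quantized, smooth, or of low rank. The most basic way to use this knowledge is to pick admissible weights that make the fewest training mistakes. Many conditions are known to be *sufficient* for this rule to generalize. Much less is known about how many examples it actually *needs* for a given class and distribution. We answer this question for Gaussian inputs. We first describe the model and the earlier results.

### 1.1 Linear classification basics (model, formalism, prior work)

Let $T\subseteq S^{n-1}$ be closed, let $f_t(x)=\operatorname{sign}\langle x,t\rangle$ with $\operatorname{sign}0=1$, and fix a target $t^*\in T$. The sample consists of $m$ iid pairs
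$$
x_i\sim N(0,I_n),\qquad y_i=\xi_if_{t^*}(x_i),\qquad \xi_i\in\{\pm1\},\qquad \mathbb E[\xi_i\mid x_i]=h(x_i)\in[0,1].
$$
The distance between two classifiers is $d(s,t)=\mathbb P(f_s\ne f_t)=\frac1\pi\arccos\langle s,t\rangle$. It satisfies $2d(s,t)\le|s-t|\le\pi d(s,t)$. With $D_t=\{x:f_t(x)\ne f_{t^*}(x)\}$, the excess risk of $t$ is
$$
\mathcal E(t)=\mathbb E\,[h(x)1_{D_t}(x)]\le d(t,t^*).
$$

**Sample complexity:** We ask for which $m$ the probability
$$
P_m(\epsilon)=\mathbb P\big(\text{some } t\in T \text{ with } \mathcal E(t)\ge\epsilon \text{ makes no more training mistakes than } t^*\big) \tag{1}
$$
is at most $\delta$. Without noise ($h\equiv1$), this is exactly the probability that some empirical risk minimizer has error at least $\epsilon$. With noise, it is the largest such probability, for excess risk, over all subclasses of $T$ containing $t^*$. The subclass $\{t^*\}\cup\{t\in T:\mathcal E(t)\ge\epsilon\}$ attains the maximum. Thus our noisy upper bounds cover ERM over $T$, while our noisy lower bounds concern ERM over this subclass.

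**Structural (class related) assumptions:** The halfspaces are homogeneous. The set $T$ may be discrete, disconnected, or of any dimension.

**Technical (data related) assumptions:** ***(i)*** The measurable function $h$ is arbitrary. This covers constant, Massart, Tsybakov, logistic, and probit noise. ***(ii)*** Any invertible input covariance $\Sigma$ is covered by replacing $t$ with $\Sigma^{1/2}t/|\Sigma^{1/2}t|$.

**Relevant prior work:** Sabato, Srebro and Tishby [20] argued for two-sided bounds that hold for each individual distribution, and obtained them for Euclidean large-margin learning. To our knowledge, the corresponding problem for ERM over a general class of Gaussian halfspaces was open even without noise.

*Unconstrained halfspaces:* For $T=S^{n-1}$ the noiseless sample complexity is of order $(n+\log(1/\delta))/\epsilon$ [1, 15]. The errors of interpolators in the proportional regime are studied in [8, 12], and worst-case distributions in [14].

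*Localized complexities:* Upper bounds for ERM under margin conditions are given in [13, 16, 24]. The lower bounds in this line of work choose a worst-case distribution. The two-sided estimates of [2] are stated through the expected supremum of the empirical process itself, which remains to be evaluated. The local entropy bound of [7] is attained by a special learner, and its counterpart for ERM involves the VC dimension.

*Hyperplane tessellations:* Sufficient conditions for general $T$ follow from [18, 19]; see also [5]. Lower bounds for the related tessellation problem are given for convex bodies in [9] and for a particular lifted convex body in [10]. They use the Dvoretzky–Milman theorem, which for a non-convex set only describes the convex hull.

**Our contributions:** Write $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, with $g$ standard Gaussian, for the Gaussian width. Define the shells
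$$
\epsilon_j=2^j\epsilon,\qquad T_j=\{t\in T:\epsilon_j\le\mathcal E(t)\le2\epsilon_j\},\qquad J=\{j\ge0:T_j\ne\emptyset\}.
$$

*Summary of the results:* ***(i)*** Without noise, the sample complexity of ERM is, up to universal constants,
$$
\max_{j\in J}\left(\frac{w(T_j)^2}{\epsilon_j^3}+\frac{\log(1/\delta)}{\epsilon_j}\right). \tag{2}
$$
***(ii)*** This is a special case of our main result, Theorem 2, which treats every noise function $h$. ***(iii)*** For constant $h$, Theorem 1 gives the sample complexity of the best learner. Corollary 2 uses it to identify when ERM is suboptimal, and by how much.

**Table 1: Guarantees for ERM**

| Reference | Class | Labels | Lower bound |
|---|---|---|---|
| this paper | every $T$ | every $h$ | matching for (1), on each instance |
| [1, 15] | $S^{n-1}$ | noiseless | matching |
| [18, 19] | every $T$ | noiseless | none for general $T$ |
| [16, 24] | VC classes | Massart | worst-case distribution |

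**Notation and tools:** The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. The standard normal distribution function and density are $\Phi$ and $\phi$, and $G$ is an $m\times n$ standard Gaussian matrix. We freely use textbook inequalities (Sudakov–Fernique, Sudakov, Dudley, Gaussian concentration, Chernoff, Bernstein, Efron–Stein) [6, 23]. We also use the following four results.

- **(F1)** (Chevet; see [23].) If $\|D\|_{\rm op}\le1$ and $|v|\le\varrho$ on $V$, then $\mathbb E\sup_{v\in V}|DGv|\lesssim w(V)+\varrho\|D\|_F$.
- **(F2)** (Talagrand, Bousquet; see [6].) Let $Z=\max_a\sum_{i\le m}F_a(\omega_i)$, where the $\omega_i$ are iid and the finitely many functions $F_a$ are centered, bounded by 2, and of variance at most $r$. Then $\mathbb P(Z>2\mathbb EZ+C\sqrt{mru}+Cu)\le e^{-u}$ for $u>0$.
- **(F3)** (Majorizing measure theorem [22].) Let $Y$ be a centered Gaussian process on a finite set. If a process $X$ satisfies $\mathbb P(|X_u-X_v|>s)\le2\exp\big(-s^2/(4\mathbb E(Y_u-Y_v)^2)\big)$ for all $u,v$ and $s>0$, then $\mathbb E\max_{u,v}(X_u-X_v)\lesssim\mathbb E\max_vY_v$.
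- **(F4)** (Bednorz–Latała [3].) For finite $U\subset\mathbb R^m$ let $b(U)=\mathbb E\max_{u\in U}\sum_i\zeta_iu_i$, with iid uniform signs $\zeta_i$. There is a universal $L$ such that $U\subseteq U_1+U_2$ for some sets with $\sup_{U_1}\|u\|_1\le Lb(U)$ and $w(U_2)\le Lb(U)$.

## 2 Entropy analysis of the best learner

We first establish the benchmark against which ERM will be measured. In this section $h\in(0,1]$ is constant, so $\mathcal E(t)=h\,d(t,t^*)$. Let $m^*(\alpha)$ be the least sample size at which some learner, proper or not, satisfies $\mathbb P_x(\hat f\ne f_{t^*})<\alpha$ with probability at least $7/8$ for every $t^*\in T$. Let $M(r)$ be the largest size of a subset of $T$ with all pairwise distances in $[r,4r]$, and put
$$
\mathcal P(\alpha)=\sup_{r\ge\alpha}\frac{\log M(r)}r .
$$
Taking a maximal $r$-separated subset shows that
$$
\text{a subset of } T \text{ of diameter}\le4r \text{ splits into at most } M(r) \text{ parts of diameter}\le2r. \tag{3}
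$$

For the upper bound we minimize the training error over a net, as in [4, 7]. Let $\beta=\alpha/4$, let $N$ be a maximal $\beta$-separated subset of $T$, and choose $a\in N$ with $d(a,t^*)\le\beta$. If $b\in N$ has $d(b,t^*)\ge\alpha$, then $d(a,b)\ge3\beta$ and $\mathcal E(b)-\mathcal E(a)\ge h\,d(a,b)/3$. By Bernstein's inequality, $b$ fits as well as $a$ with probability at most $\exp(-cmh^2d(a,b))$.

Iterating (3), for $j\ge2$ the annulus $2^{j-1}\beta<d(a,b)\le2^j\beta$ contains at most
$$
\prod_{i=0}^{j-1}M(2^i\beta)\le\exp\big(2^j\beta\mathcal P(\beta)\big)
$$
points of $N$. For $m\ge C\mathcal P(\beta)/h^2$, it therefore contributes at most $\exp(-3\cdot2^j\beta\mathcal P(\beta))$ to the failure probability. The first nonempty annulus has $2^{j-1}\beta\mathcal P(\beta)\ge\log2$, so the total is below $1/8$.

For the lower bound take $r\ge2\alpha$ with $M(r)\ge2$. Draw the target $t$ uniformly from a set attaining $M(r)$, and fix a point $a$ of that set. A successful learner identifies $t$. By Fano's inequality, the sample must then carry at least $\frac14\log M(r)$ nats about $t$. Each example carries at most $Ch^2r$:

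- If $h\le1/2$, the divergence between the laws of an example under $t$ and $a$ is $d(t,a)\,h\log\frac{1+h}{1-h}\lesssim h^2r$.
- If $h>1/2$, the information is at most the entropy of $f_t(x)$ given $z=\langle x,a\rangle$. For $r\le1/12$ we have $\mathbb P(f_t\ne f_a\mid z)\le\Phi(-|z|/(8\pi r))$, and integrating the binary entropy over $z$ gives $Cr$. For larger $r$ the bound $\log 2$ suffices.

We record the outcome.

**Theorem 1** (Best learner). *For every $T$ and every constant $h\in(0,1]$,*
$$
c\,h^{-2}\mathcal P(2\alpha)\le m^*(\alpha)\le C\,h^{-2}\mathcal P(\alpha/4).
$$

*Proof.* Both bounds were derived above. ∎

The best learner is thus unaffected by the structure of $T$ at scales well below the accuracy. We show next that ERM is affected by all scales.

## 3 *Two-scale* Gaussian comparison

> **Outline:** 1) Algebraic characterization of failure. 2) Determining the governing Gaussian process. 3) Handling the upper bound. 4) Proving the converse without convexity.

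### 1) Algebraic characterization of failure

The number of training mistakes of $t$ minus that of $t^*$ is
$$
X_t=\sum_{i=1}^m\xi_i1_{D_t}(x_i),\qquad\mathbb EX_t=m\,\mathcal E(t).
$$
Hence $P_m(\epsilon)$ is the probability that $X_t\le0$ for some $t\in\bigcup_{j\in J}T_j$.

### 2) Determining the governing Gaussian process

For $\sigma\ge0$, let $Y^\sigma$ be a centered Gaussian process with
$$
\mathbb E(Y^\sigma_s-Y^\sigma_t)^2=\sqrt{\sigma^2+|s-t|^2}-\sigma\ \asymp\ \min\left(|s-t|,\frac{|s-t|^2}\sigma\right).
$$
It exists by Schoenberg's theorem, since $u\mapsto\sqrt{\sigma^2+u}-\sigma$ is a Bernstein function. The **two-scale width** of $S$ is
$$
W_\sigma(S)=\mathbb E\sup_{t\in S}Y_t^\sigma .
$$
Above scale $\sigma$ the process is Brownian, like the hemisphere process of [5]. Below that scale it behaves like a linear process.

**Lemma 1** (Separation of scales). *Let $S\subseteq S^{n-1}$ be closed and $\sigma>0$. Let $N$ be a maximal $\sigma$-separated subset of $(S,d)$, and let $S_a=\{t\in S:d(t,a)\le\sigma\}$. Then*
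$$
W_\sigma(S)\asymp W_0(N)+\max_{a\in N}\frac{w(S_a)}{\sqrt\sigma},\qquad\sigma\log|N|\lesssim W_0(N)^2 .
$$
*Moreover, $W_\sigma(S)^2\le(\sigma'/\sigma)W_{\sigma'}(S)^2$ for $\sigma'\ge\sigma$.*

*Proof.* Sudakov–Fernique gives the last claim. It also gives $W_\sigma(N)\asymp W_0(N)$ and $W_\sigma(S_a)\asymp w(S_a)/\sqrt\sigma$, and hence the lower bound on $W_\sigma(S)$. The bound on $|N|$ is Sudakov's inequality. Finally,
$$
\sup_SY^\sigma\le\max_NY^\sigma+\max_{a\in N}\sup_{t\in S_a}(Y^\sigma_t-Y^\sigma_a).
$$
Each inner supremum is subgaussian about its mean with variance proxy $\pi\sigma$. The last term therefore has expectation at most $\max_aW_\sigma(S_a)+C\sqrt{\sigma\log|N|}$. ∎

For $j\in J$ put $r_j=\max_{t\in T_j}d(t,t^*)\ge\epsilon_j$ and $v_j=r_j/\epsilon_j^2$. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the $v_j$ in decreasing order.

**Theorem 2** (Sample complexity; every class, target, and noise). *Let $\epsilon>0$ and $0<\delta\le1/8$, and suppose that some $t\in T$ has $\epsilon\le\mathcal E(t)\le1/2$. Set*
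$$
\boxed{\ Q(\epsilon,\delta)=\max_{j\in J}\frac{W_{\epsilon_j}(T_j)^2}{\epsilon_j^2}+\max_{1\le k\le|J|}v_{(k)}\log\frac k\delta\ }
$$
*There are universal constants $c,C>0$ such that:*

*(a) if $m\ge CQ(\epsilon,\delta)$, then $P_m(\epsilon)\le\delta$;*

*(b) if $m\le cQ(\epsilon,\delta)$, then $P_m(\epsilon)>\delta$.*

Part (a) only needs $J\ne\emptyset$. The stronger hypothesis excludes degenerate cases of (b), such as $T=\{\pm t^*\}$ without noise. Steps 3) and 4) prove the two parts.

### 3) Handling the upper bound

Changing $l$ of $m$ Gaussian signs costs a squared distance of order $l^3/m^2$. Combining this cost with a Gaussian comparison at the level of exponential tails is a technique used for committee machines in [21]; related estimates for tessellations appear in [9, 18]. We need a weighted version that loses no logarithm.

**Lemma 2** (Few sign changes). *Let $0<\sigma\le1/3$ and $d(t,a)\le\sigma$ for all $t\in S$. For $u>0$, with probability at least $1-2e^{-u}$,*
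$$
\sup_{t\in S}\#\{i:f_t(x_i)\ne f_a(x_i)\}\lesssim m\sigma+\frac{w(S)^2}{\sigma^2}+u .
$$

*Proof.* Write $t=\langle t,a\rangle a+v_t$, so that $\langle t,a\rangle\ge1/2$ and $|v_t|\le\pi\sigma$. Let $G$ have rows $x_i$, and put
$$
z_i=\langle x_i,a\rangle,\qquad D=\operatorname{diag}\big(\min(1,\sigma/|z_i|)\big),\qquad\Theta=\|D\|_F^2.
$$
A sign change at $i$ forces $|\langle x_i,v_t\rangle|\ge|z_i|/2$. Treating $|z_i|\le\sigma$ and $|z_i|>\sigma$ separately, the number of changes is at most $\Theta+4|DGv_t|^2/\sigma^2$.

The variable $\Theta$ is a sum of independent $[0,1]$-valued terms with total mean at most $2m\sigma$. So $\Theta\le4m\sigma+u$ with probability at least $1-e^{-u}$. The vectors $Gv_t$ are independent of $D$, and $w(\{v_t\})\le w(S)$. By (F1) and Gaussian concentration,
$$
\sup_t|DGv_t|\lesssim w(S)+\sigma\sqrt\Theta+\sigma\sqrt u
$$
with conditional probability at least $1-e^{-u}$. ∎

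**Proof of Theorem 2(a).** Fix a shell $S=T_j$ and write $\lambda=\epsilon_j$ and $r=r_j$. Put $\sigma=\kappa\lambda$, with a small constant $\kappa\le1/3$ chosen below, and take $N$ and $S_a$ from Lemma 1. If the constant in (a) is large in terms of $\kappa$, that lemma gives
$$
W_0(N)\le\sigma\sqrt m,\qquad\log|N|\le m\sigma,\qquad w(S_a)^2\le m\sigma^3,\qquad m\sigma\ge1 .
$$
The constant $C_1$ below does not depend on $\kappa$.

***(i) Fine scales.*** Apply Lemma 2 to each $S_a$ with $u=2m\sigma$. With probability at least $1-2e^{-m\sigma}$, we have $|X_t-X_a|\le C_1m\sigma$ for all $a\in N$ and $t\in S_a$.

***(ii) Coarse scales.*** Let $Z=\max_{a\in N}(\mathbb EX_a-X_a)$. If $|N|=1$, then $\mathbb EZ=0$. Otherwise let $\Lambda$ be the largest ratio, over distinct $a,b\in N$, of the empirical disagreement frequency to $d(a,b)$. For $s\ge6$, Chernoff's bound gives $\mathbb P(\Lambda\ge s)\le|N|^22^{-sm\sigma}$, so $\mathbb E\Lambda\lesssim1$. Symmetrize, replace the random signs by Gaussians $g_i$, and apply Sudakov–Fernique conditionally on the inputs:
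$$
\mathbb EZ\lesssim\mathbb E\max_{a\in N}\sum_ig_i1_{D_a}(x_i)\lesssim\mathbb E\sqrt{m\Lambda}\;W_0(N).
$$
Thus $\mathbb EZ\le C_1m\sigma$. By (F2) and $\lambda\le r$, we have $Z\le2C_1m\sigma+m\lambda/4$ with probability at least $1-\exp(-cm\lambda^2/r)$.

Choose $\kappa\le1/(6C_1)$. On both events, every $t\in S$ has $X_t\ge m\lambda-3C_1m\sigma-m\lambda/4>0$. Since $m\sigma\ge\kappa m/v_j$, the shell contributes at most $3e^{-cm/v_j}$ to $P_m(\epsilon)$. If the constant in (a) is large enough, then
$$
P_m(\epsilon)\le3\sum_ke^{-cm/v_{(k)}}\le3\sum_k(\delta/k)^2\le\delta.\qquad∎
$$

### 4) Proving the converse without convexity

We must now find a point of $T$ itself that fits the data. In the noiseless case it may not make a single mistake. We begin with a comparison inequality. When $K=\rho$ has nonnegative entries, it is Neeman's extension of Borell's noise stability theorem [17]. We adapt his calculation, in the martingale form of [11], to allow negative correlations.

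**Lemma 3** (Reverse comparison). *Let $u_1,\dots,u_k$ be unit vectors with Gram matrix $\rho$. Let $Z$ be a centered Gaussian vector with unit variances and covariances $K_{ij}\ge|\rho_{ij}|$. Let $A_j\subseteq\mathbb R^m$ be Borel sets with null boundaries such that $\mathbb P(Gu_j\notin A_j)\le\Phi(q_j)$. Then*
$$
\mathbb P(Gu_j\notin A_j\text{ for all }j)\le\mathbb P(Z_j\le q_j\text{ for all }j).
$$

*Proof.* Replace $\rho$ and $K$ by $(1-\beta)\rho+\beta I$ and $(1-\beta)K+\beta I$, enlarging the dimension if needed. The hypotheses are preserved, and both sides converge as $\beta\to0$ because the boundaries are null. So we may assume that $K$ is invertible.

Let $F(z)=\mathbb P(Z_j\le z_j\text{ for all }j)$, with partial derivatives denoted by subscripts. Then $F_{ij}\ge0$ for $i\ne j$. The density $p$ of $Z$ satisfies $\sum_jK_{ij}\partial_jp(y)=-y_ip(y)$. Integrating this over $\{y_i=z_i,\ y_j\le z_j\text{ for }j\ne i\}$ gives
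$$
\sum_jK_{ij}F_{ij}=-z_iF_i. \tag{4}
$$

Let $G(s)$ be a matrix Brownian motion with $G(1)=G$, and put $B_j(s)=G(s)u_j$. For small $\eta>0$, define the martingales
$$
M_j(s)=\eta+(1-2\eta)\,\mathbb P\big(B_j(1)\notin A_j\mid B_j(s)\big),
$$
and let $z_j=\Phi^{-1}(M_j)$. Write $dM_j=\phi(z_j)\langle\theta_j,dB_j\rangle$. Itô's formula gives $dz_j=\langle\theta_j,dB_j\rangle+\frac12z_j|\theta_j|^2ds$. By (4), the drift of $F(z(s))$ equals
$$
\frac12\sum_{i<j}F_{ij}\Big(2\rho_{ij}\langle\theta_i,\theta_j\rangle-K_{ij}\big(|\theta_i|^2+|\theta_j|^2\big)\Big)\le0 .
$$
So $F(z(s))$ is a bounded nonnegative supermartingale. If $Gu_j\notin A_j$ for all $j$, then $F(z(1))\ge1-k\eta$. Also $\limsup_{\eta\to0}F(z(0))\le F(q)$. Letting $\eta\to0$ proves the claim. ∎

Put $\psi(u)=-\log(1-\Phi(u))$. We will use
$$
\psi(su)\le s^2\psi(u)\qquad(s\ge1,\ u\in\mathbb R). \tag{5}
$$
For $u\le0$ this holds because $\psi$ is positive and increasing. For $u>0$, Mills' inequality and $1-\Phi(u)\le\frac12e^{-u^2/2}$ give $u\psi'(u)\le u^2+1\le2\psi(u)$, so $\psi(u)/u^2$ is nonincreasing.

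**Lemma 4** (Hitting an orthant). *Let $V$ be finite with $|v|\le\varrho$ on $V$. Let $b\in\mathbb R^m$ and $\Psi=\sum_i\psi(b_i/\varrho)$. If $w(V)^2\ge C\varrho^2(1+\Psi)$, then with probability at least $1-\frac1{10}e^{-\Psi}$ some $v\in V$ has $Gv>b$ in every coordinate.*

*Proof.* Let $v$ range over $V\setminus\{0\}$, and put $\bar v=v/|v|$ and $q_v=\varrho\sqrt{2\Psi}/|v|$. By (5),
$$
\mathbb P(Gv>b)=\exp\Big(-\sum_i\psi(b_i/|v|)\Big)\ge e^{-q_v^2/2}\ge1-\Phi(q_v).
$$
Let $Z_v=(g_0+\bar v^\top\Gamma\bar v)/\sqrt2$, where $g_0$ and the entries of the square matrix $\Gamma$ are iid standard normals. For $\rho=\langle\bar u,\bar v\rangle$, we have $\mathbb EZ_uZ_v=(1+\rho^2)/2\ge|\rho|$. With $Y_v=|v|Z_v$, Lemma 3 bounds the failure probability by
$$
\mathbb P\big(\max_vY_v\le\varrho\sqrt{2\Psi}\big). \tag{6}
$$
The increments of $Y$ satisfy
$$
\mathbb E(Y_u-Y_v)^2=(|u|-|v|)^2+|u||v|(1-\rho^2)\ge\tfrac12\min_\pm|u\pm v|^2 .
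$$
Also $\big||\langle g,u\rangle|-|\langle g,v\rangle|\big|\le\min_\pm|\langle g,u\pm v\rangle|$. So (F3) applies to the process $|\langle g,v\rangle|$ and gives $w(V)\le\varrho+C\,\mathbb E\max_vY_v$. Since $\mathbb EY_v^2\le\varrho^2$, Gaussian concentration bounds (6) by $\frac1{10}e^{-\Psi}$ once the constant in the hypothesis is large. ∎

The next lemma is a converse to Lemma 2. A small set of large width realizes *all* labelings near the decision boundary while changing no label elsewhere.

**Lemma 5** (Local shattering). *Let $d(t,a)\le\sigma$ for all $t\in S$. Let $E$ be a two-dimensional subspace containing $a$, with orthogonal projection $P_E$, and let*
$$
B=\{x:|\langle x,a\rangle|\le2\pi\sigma|P_Ex|\}.
$$
*Suppose $w(S)^2\ge C_2\sigma^2(1+m\sigma)$, with $C_2$ a large universal constant. Then, with probability at least $4/5$, every $\tau\in\{\pm1\}^m$ that has $\tau_i=f_a(x_i)$ whenever $x_i\notin B$ equals $(f_t(x_i))_{i\le m}$ for some $t\in S$.*

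*Proof.* Passing to a subset with at least half the width, assume that $S$ is finite. Let $\varrho=\pi\sigma$, $v_t=t-P_Et$ and $V=\{v_t:t\in S\}$. Then $|v_t|\le\varrho$ and $|P_Et-a|\le\varrho$, so $w(V)\ge w(S)-2\varrho$.

Put $R_i=|P_Ex_i|$. Let $b_i=3\varrho R_i$ if $x_i\in B$, and $b_i=-|\langle x_i,a\rangle|/2$ otherwise. For every admissible $\tau$,
$$
\tau_i\langle x_i,t\rangle\ge\tau_i\langle x_i,a\rangle-\varrho R_i+\tau_i\langle x_i,v_t\rangle\ge\tau_i\langle x_i,v_t\rangle-b_i. \tag{7}
$$
The event $\{x_i\in B\}$ has probability at most $2\pi\sigma$ and is independent of $R_i$. Since $\int_0^\infty\psi(-u)\,du<\infty$,
$$
\mathbb E\psi(b_i/\varrho)\le2\pi\sigma\,\mathbb E\psi(3R_i)+\mathbb E\psi\Big(-\frac{|\langle x_i,a\rangle|}{2\pi\sigma}\Big)\lesssim\sigma .
$$
Hence $\Psi=\sum_i\psi(b_i/\varrho)\le Cm\sigma$ with probability at least $9/10$.

Condition on projections $P_Ex_i$ for which this holds. They determine $b$ and the admissible $\tau$. Each $x_i\in B$ contributes at least $\log2$ to $\Psi$, so there are at most $e^\Psi$ admissible $\tau$. For each of them, the rows $\tau_i(x_i-P_Ex_i)$ form a standard Gaussian matrix on $E^\perp$. Lemma 4, a union bound and (7) finish the proof. ∎

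At coarse scales, a competitor wins by fitting the label noise. We quantify this with a variant of Talagrand's comparisons between Bernoulli and Gaussian processes [22].

**Lemma 6** (Fitting the noise). *Let $\xi_i$ be independent signs with means $h_i\in[0,1]$, and let $I=\{i:h_i\le1/2\}$. Let $U\subset\mathbb R^m$ be finite with $|u|\le R$ on $U$, and let $U_I$ be its projection onto the coordinates in $I$. Suppose that $|u-u'|^2\ge\nu\|u-u'\|_\infty$ for all $u,u'\in U_I$. Then, with probability at least $3/4$,*
$$
Z:=\max_{u\in U}\sum_i(h_i-\xi_i)u_i\ge c\min\big(\nu,w(U_I)\big)-4R .
$$

*Proof.* For $i\in I$, the centered variable $h_i-\xi_i$ takes two values, one on each side of $(-1/2,1/2)$. It therefore dominates $\zeta_i/2$ in the convex order. For $i\notin I$ it dominates $0$. Thus $\mathbb EZ\ge b/2$, where $b=b(U_I)$.

Decompose $U_I$ by (F4). A difference $\Delta$ of two of its points splits as $\Delta_1+\Delta_2$, and
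$$
|\Delta|^2=\langle\Delta,\Delta_1\rangle+\langle\Delta,\Delta_2\rangle\le2Lb\|\Delta\|_\infty+|\Delta||\Delta_2| .
$$
If $4Lb\le\nu$, this forces $|\Delta_2|\ge|\Delta|/2$, and Sudakov–Fernique gives $w(U_I)\le2Lb$. So in all cases $b\ge\min(\nu,w(U_I))/(4L)$.

Resampling $\xi_i$ lowers $Z$ by at most $2|u_i|$, where $u$ is the maximizer. Efron–Stein gives $\operatorname{Var}Z\le4R^2$, and Chebyshev's inequality concludes. ∎

**Proof of Theorem 2(b).** The quantity $Q$ is at most the sum of
$$
v_{(1)}\log\frac1\delta,\qquad\max_kv_{(k)}\log k,\qquad\max_j\frac{W_{\epsilon_j}(T_j)^2}{\epsilon_j^2}.
$$
It suffices to prove $P_m(\epsilon)>\delta$ when $m$ is at most a small constant $c'$ times any one of them. Let $H=\{x:h(x)\le1/2\}$. By Markov's inequality,
$$
\mathbb P(D_t\setminus H)\le2\mathcal E(t). \tag{8}
$$

***(i) One competitor.*** There is $t\in T$ with $\mathcal E(t)\ge\epsilon$ and
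$$
\frac{\mathcal E(t)^2}{d(t,t^*)}\le\min\Big(\frac12,\frac8{v_{(1)}}\Big).
$$
Indeed, if the shell attaining $v_{(1)}$ has level at most $1/4$, take its farthest point from $t^*$. Otherwise $v_{(1)}\le16$, and the point in the hypothesis of the theorem works.

Abbreviate $d=d(t,t^*)$ and $\mathcal E=\mathcal E(t)$. The summands of $X_t$ equal $\pm1$ with probabilities $(d\pm\mathcal E)/2$, and are zero otherwise. The Hellinger affinity between their joint law and its reflection is
$$
\big(1-d+\sqrt{d^2-\mathcal E^2}\big)^m\ge(1-\mathcal E^2/d)^m.
$$
The two error probabilities of any test sum to at least half the squared affinity. Testing by the sign of $X_t$ gives
$$
\mathbb P(X_t\le0)\ge\tfrac14(1-\mathcal E^2/d)^{2m}\ge\tfrac14e^{-23m/v_{(1)}}.
$$
This exceeds $\delta$ when $m\le c_0v_{(1)}\log(1/\delta)$, where $c_0=1/70$. From now on we may assume
$$
m\ge c_0v_{(1)}. \tag{9}
$$
In the remaining cases we prove $P_m(\epsilon)\ge1/2$.

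***(ii) Many shells.*** Suppose $m\le c'v_{(k)}\log k$. If $c'$ is small, (9) shows that $k$ is as large as we wish and that $v_{(1)}\le v_{(k)}\log k$.

List the $k$ shells with the largest $v_j$ by increasing level. Keep those in positions $\ell,2\ell,\dots,\ell^2$, where $\ell=\lfloor\sqrt k\rfloor$, and relabel them $1,\dots,\ell$. Consecutive retained levels differ by a factor of at least $2^\ell$. Each is at least $2^{\ell-1}$ times the lowest listed level, and every shell has $v_j\epsilon_j\ge1$. For large $k$, the retained shells therefore satisfy
$$
\frac{r_{j+1}}{r_j}\ge\frac{4^\ell}{\log k}\ge8,\qquad\frac{r_j}{\epsilon_j}=v_j\epsilon_j\ge\frac{2^{\ell-1}}{\log k}\ge\frac{\ell^2}{c_0},\qquad m\epsilon_j\ge\ell^2 .
$$

Choose $t_j\in T_j$ with $d(t_j,t^*)=r_j$. By (8) and Chebyshev's inequality, with probability at least $1-C/\ell\ge3/4$ the following hold for all $j\le\ell$:

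- $D_{t_j}$ contains at most $2mr_j$ inputs;
- $D_{t_j}\cap H$ contains at least $mr_j/2$ inputs;
- $\sum_ih(x_i)1_{D_{t_j}}(x_i)\le4m\epsilon_j$.

Condition on such inputs and set $u_j=(1_{D_{t_j}}(x_i))_i/\sqrt{mr_j}$. These vectors have norm at most $\sqrt2$ and entries in $[0,1/\ell]$. For $j'<j$, at least $mr_j/4$ inputs lie in $(D_{t_j}\cap H)\setminus D_{t_{j'}}$. So the projections onto $I=\{i:x_i\in H\}$ are $1/2$-separated, and their width is at least $c\sqrt{\log\ell}$.

Apply Lemma 6 with $\nu=\ell/4$. With conditional probability at least $3/4$, some $j$ has
$$
\frac{X_{t_j}}{\sqrt{mr_j}}\le4\sqrt{m/v_j}-c\sqrt{\log k}+4\sqrt2 .
$$
Since $m/v_j\le c'\log k$, the right side is negative when $c'$ is small.

***(iii) One wide shell.*** Suppose $m\le c'W_\lambda(S)^2/\lambda^2$, where $S=T_j$, $\lambda=\epsilon_j$ and $r=r_j$. Put $\sigma=A\lambda$. We choose a large universal $A$ first, and then $c'$ small in terms of $A$. The constants $c,C$ below do not depend on $A$. By (9),
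$$
m\sigma\ge c_0A,\qquad m\sigma^2\ge c_0A^2r. \tag{10}
$$
Lemma 1 gives $W_\sigma(S)^2\ge m\sigma^2/(c'A^3)$. For small $c'$, the same lemma leaves two cases.

*Fine case: $w(S_a)^2\ge C_2\sigma^2(1+m\sigma)$ for some $a\in N$.* Apply Lemma 5 to $S_a$, with $E$ containing $a$ and $t^*$. Let $\tau_i=y_i$ if $x_i\in B\cap D_a$, and $\tau_i=f_a(x_i)$ otherwise. The lemma realizes all admissible patterns simultaneously, so it does not matter that $\tau$ depends on the data. With probability at least $4/5$, some $t\in S_a$ realizes $\tau$, and then
$$
X_t=\sum_i\Delta_i,\qquad\Delta_i=\xi_i1_{D_a}(x_i)-1\{x_i\in B\cap D_a,\ \xi_i=1\}.
$$

In the plane $E$, the set $D_a$ is a double wedge of angle $\pi d(a,t^*)$ with one side on the line $a^\perp$. The set $B$ contains all directions within angle $2\pi\sigma$ of that line. If $d(a,t^*)\le2\sigma$, then $D_a\subseteq B$ and every $\Delta_i\le0$.

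Otherwise $\mathbb P(B\cap D_a)\ge2\sigma$. Since $\mathbb P(\xi_i=1\mid x_i)\ge1/2$,
$$
\mathbb E\Delta_i\le2\lambda-\sigma\le-\sigma/2,\qquad\mathbb E\Delta_i^2\le r .
$$
Chebyshev's inequality and (10) give $\mathbb P(\sum_i\Delta_i>0)\le4/(c_0A^2)\le1/10$. In both situations $P_m(\epsilon)\ge7/10$.

*Coarse case: $W_0(N)\ge\sigma\sqrt m$.* If $|N|>e^{m\sigma/40}$, keep only $\lfloor e^{m\sigma/40}\rfloor$ of its points. By Sudakov's inequality we may thus assume
$$
2\le|N|\le e^{m\sigma/40},\qquad W_0(N)\ge c\sigma\sqrt m .
$$
In particular $\sigma\le2r$. For distinct $a,b\in N$, (8) gives
$$
\mathbb P\big((D_a\triangle D_b)\cap H\big)\ge d(a,b)-8\lambda\ge d(a,b)/2 .
$$
By Chernoff's bounds, each of the following fails with probability at most $e^{-m\sigma/16}$:

- $(D_a\triangle D_b)\cap H$ contains at least $m\,d(a,b)/4$ inputs;
- $D_a$ contains at most $2mr$ inputs;
- $\Sigma_a:=\sum_ih(x_i)1_{D_a}(x_i)\le3m\sigma/\log A$.

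For the last item, use $\mathbb EA^{\Sigma_a}\le\exp(2m\lambda(A-1))\le e^{2m\sigma}$. By (10) and a union bound, all three hold for all $a\neq b$ with probability at least $3/4$.

Condition on such inputs and apply Lemma 6 to the vectors $u_a=(1_{D_a}(x_i))_i$. We may take $\nu=m\sigma/4$ and $R=\sqrt{2mr}\le Cm\sigma/A$. Sudakov–Fernique gives $w(U_I)\gtrsim\sqrt m\,W_0(N)\gtrsim m\sigma$. So with conditional probability at least $3/4$, some $a\in N$ has
$$
X_a\le m\sigma\Big(\frac3{\log A}-c+\frac CA\Big).
$$
This is negative for large $A$, which completes the proof of Theorem 2. ∎

We now draw two consequences.

**Corollary 1** (Noiseless ERM). *If $h\equiv1$, Theorem 2 holds with $Q$ replaced by (2).*

*Proof.* Here $T_j$ has diameter at most $4\epsilon_j$, so $W_{\epsilon_j}(T_j)^2\asymp w(T_j)^2/\epsilon_j$. Also $1/\epsilon_j\le v_j\le2/\epsilon_j$, so $v_{(k)}\le2^{2-k}v_{(1)}$. The second term of $Q$ is therefore of order $v_{(1)}\log(1/\delta)$. ∎

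No constant depends on $n$. Both theorems therefore extend to countable totally bounded subsets of the unit sphere of $\ell^2$, with inputs having iid standard normal coordinates. The proof of Theorem 1 uses only finitely many vectors at a time. In Theorem 2, both $P_m$ and $Q$ are increasing limits over finite subclasses.

**Corollary 2** (Polynomial entropy). *Let $T$ be such a set, with connected closure and $\log M(r)\asymp r^{-p}$ for small $r$, where $p>0$. Let $h\in(0,1]$ be constant. For small $\alpha$, with constants depending only on $T$,*
$$
m^*(\alpha)\asymp h^{-2}\alpha^{-1-p},\qquad
\sup_{t^*\in T}Q(h\alpha,1/8)\asymp
\begin{cases}h^{-2}\alpha^{-1-p},&p<1,\\ h^{-1-p}\alpha^{-1-p},&1<p<2,\\ \infty,&p>2.\end{cases}
$$

*Proof.* The first claim follows from Theorem 1. As in Corollary 1, the second term of $Q$ is $O(h^{-2}\alpha^{-1})$.

By (3), the covering entropy of $T$ at radius $u$ is $O(u^{-p})$. A shell at distances $[r,2r]$ from $t^*$ has level $\sigma=hr$. For $p<2$, Dudley's inequality bounds its two-scale width by a constant times
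$$
\sigma^{-1/2}\int_0^\sigma u^{-p/2}\,du+\int_\sigma^{4r}u^{-(1+p)/2}\,du .
$$
The square of this is $O(r^{1-p})$ for $p<1$ and $O(\sigma^{1-p})$ for $1<p<2$. This proves the upper bounds.

Conversely, for $u\le\alpha/20$ take a set attaining $M(u)$. By connectedness, some $t^*\in T$ is at distance between $1.4\alpha$ and $1.6\alpha$ from one of its points. The whole set then lies in the shell $T_0$ of this target, and Sudakov's inequality gives
$$
W_{h\alpha}(T_0)^2\gtrsim u^{-p}\min\big(u,u^2/(h\alpha)\big).
$$
In the three regimes take $u=\alpha/20$, $u=h\alpha/20$, and $u\to0$, respectively. ∎

For $p<1$, ERM is thus optimal at every noise rate. For $1<p<2$, it is optimal without noise, but on the worst subclass it loses a factor of order $h^{1-p}$ under noise. For $p>2$, no sample size guarantees that all consistent classifiers are accurate, although the class is learnable at a polynomial rate.

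## 4 Conclusion

We studied ERM over arbitrary classes of homogeneous halfspaces with Gaussian inputs. For every class, target, and noise function that keeps the target Bayes optimal, we determined up to universal constants when inaccurate classifiers stop fitting the data as well as the target. The answer depends on the two-scale widths and the radii of the excess-risk shells. The lower bound rests on a local shattering property that requires no convexity.

Several questions remain. Under noise, accurate classifiers may overfit even more than inaccurate ones, so minimization over the full class can need fewer examples than minimization over its worst subclass. We have not characterized that gain. We also leave open misspecified classes, non-Gaussian inputs, and the best constants.
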